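# The Communication Price of Binary Weights: A Sharp Training-Loss Floor for Federated Least Squares on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary weights reduce the uplink cost of federated learning (FL) but lose accuracy, and it has been unclear whether a better protocol could remove this loss. We settle the question for the training loss of one linear neuron with $N$ binary weights, fitted by least squares to $n=\alpha N$ Gaussian samples with $\alpha$ small. We assume that no client holds more than two thirds of the samples, and that the labels follow a linear Gaussian model which no fixed binary vector already fits. We prove that no protocol uploading $o(n^2)$ bits can beat the loss $\alpha/(2\ln(1/\alpha))$, to leading order as $\alpha\to0$. This holds for any number of rounds and with unlimited downlink and computation.

For a fixed number of equal clients, unit-variance labels and $n\to\infty$, the constant is exact: a voting rule attains it with one bit per weight per client over the whole training. In this setting the best binary model has loss at most $4\cdot2^{-1/\alpha}$. Going a factor $2^{-b}$ below the floor costs $\Theta(b^2n^2)$ bits for $\log_2\ln(1/\alpha)\le b\le1/(8\alpha)$, whereas real-valued weights reach loss $2^{-b}$ with $O(bn)$ bits.

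## I. Introduction

In federated learning, a server trains a model on data that stay with its clients [2]. The main expense is the traffic from the clients to the server. One remedy keeps a real-valued model and compresses the messages [3]. Another uses a model that is cheap to describe in the first place, such as a binary neural network (BNN) [4], [5].

Yang, Zhang and Yang [1] developed the second remedy. Their clients upload binary weights, and a maximum likelihood rule compensates for the missing real-valued information. In their experiments, federated BNNs remain less accurate than centrally trained ones, and the gap to real-valued FL is closed by switching to real weights late in training. Convergence guarantees are available for several particular binary schemes [1], [6]–[8]. They do not tell us whether some other protocol could match centralized binary training at low cost.

Existing lower bounds do not answer this question either. Those for distributed estimation and quantized gradients concern real parameters [9], [10]. Quadratic communication bounds are known for linear systems and approximate null vectors [11], [12], on instances that are already hard over the reals. We study instances that are easy over the reals, so that all of the difficulty comes from binarization.

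The closest body of work concerns the symmetric binary perceptron, whose solutions exist [13]–[16] far beyond the range of known efficient algorithms. Barriers there have been proved for stable algorithms and for online algorithms [17]–[19], or under lattice assumptions [21]. A threshold for a class of regular algorithms is also known for the zero-margin perceptron [20]. A communication protocol need not belong to any of these classes, since each client may search exhaustively over its own data.

We write $\alpha=n/N$ for the number of samples per weight and $F_\circ=\alpha/(2\ln(1/\alpha))$. For a binary linear neuron on Gaussian data with small $\alpha$, our contributions are the following.

- **A floor for all protocols.** Suppose that no client holds more than $2/3$ of the data and that no binary model has expected loss below $\alpha$. Then reaching training loss $(1-\eta)F_\circ$ requires $\Omega_\eta(n^2)$ uploaded bits (Theorem 1). This is the main result. To our knowledge it is the first barrier at this scale for arbitrary interactive protocols.
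- **Exactness of the constant.** With a fixed number of equal clients and unit-variance labels, one vote per weight per client reaches $(1+\eta)F_\circ$ (Theorem 2). Raising the budget from linear to any subquadratic amount therefore gains nothing to leading order.
- **The cost of going lower.** In the same setting, loss $2^{-b}F_\circ$ costs $\Theta(b^2n^2)$ bits for $\log_2\ln(1/\alpha)\le b\le1/(8\alpha)$. Finding the optimal binary model costs $\Omega(N^2)$ bits (Theorem 3). Real weights need only $O(n)$ bits per bit of accuracy (Proposition 1).
- **Trainable amplitude.** When the labels are independent of the inputs, a trainable amplitude as in [1] moves the floor to $(1+o(1))\pi\alpha^2/(4\ln(1/\alpha))$ (Theorem 4).

Several ingredients have precedents.

- Lemma 1 adapts the density-restoring method of [22] to Gaussian matrices, with the conditioning familiar from matrix-vector query bounds [24].
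- Examining the first time a candidate becomes known to one party is an idea from [23].
- The principle that restricted algorithms miss strictly stable minima appears in [28].
- Voting on fresh blocks of weights goes back to [26], and our analysis of it resembles that of sparse regression codes [27].

The sharp constant comes from a new counting inequality (Lemma 3) and a descent argument that compares the best known model with one known earlier.

Section II sets up the model, Section III describes the voting protocol, and Section IV states the results. Section V concludes. The proofs are in the appendix, and we report no experiments.

## II. Preliminary

### A. Federated Learning

There are $M$ clients and a server that has no data. The $n$ samples are the rows of $X\in\mathbb R^{n\times N}$, with labels $y\in\mathbb R^n$. Client $i$ holds a fixed set of rows $(X^i,y^i)$, and these sets partition the data.

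A *protocol* is a sequence of uploaded bits. The earlier bits and a shared random string determine who sends next. Each bit is any measurable function of these and of the sender's data. The output is a function of all uploaded bits and the random string. The *cost* is the largest possible total number of uploaded bits. Thus the downlink, the number of rounds and all computation are free.

### B. Binary Neural Networks

We study the basic unit of a BNN, a linear neuron with weights $W\in\{-1,1\}^N$. Linear regression is also one of the two examples named for the convergence analysis in [1]. With the standard amplitude $1/\sqrt N$, the training loss is
$$F(W)=\frac1n\Big\|\frac{XW}{\sqrt N}-y\Big\|^2 .$$
Throughout,
$$\alpha=\frac nN,\qquad L=\ln\frac1\alpha,\qquad F_\circ=\frac{\alpha}{2L}.$$

**Assumption 1.**

1. $X$ has independent standard Gaussian entries, and $y=Xu+\sigma z$ with $z\sim\mathcal N(0,I_n)$ independent of $X$. The parameters $u\in\mathbb R^N$ and $\sigma\ge0$ are fixed and known to the protocol.
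2. $\|W/\sqrt N-u\|^2+\sigma^2\ge\alpha$ for every binary $W$.
3. No client holds more than $2n/3$ samples.

The case $\sigma=0$ is the binarization of a given real-valued model on the clients' data. The case $u=0$ is the classical memorization problem. Item 2 says that no binary model has expected loss below $\alpha$. Some such condition is needed, since otherwise one could succeed without communicating.

Our upper bounds use a second assumption.

**Assumption 2.** $M\ge2$ is fixed, each client holds $m=n/M$ samples, and $\|u\|^2+\sigma^2=1$. Moreover $n,N\to\infty$ with $n/N$ tending to a fixed $\alpha>0$.

"With high probability" (w.h.p.) refers to this limit. We write $P_V$ and $P_V^\perp$ for the projections onto a subspace and its orthogonal complement. Standard facts on nets, Gaussian processes and random matrices can be found in [29].

## III. Federated Learning by Unanimous Voting

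### A. The Implementation

Each weight is put to a vote once, and it is flipped only if every client agrees.

> **Algorithm 1: unanimous voting**
>
> **Initialize:** Set $W=(1,\dots,1)$. Fix disjoint blocks $B_0,\dots,B_{T-1}$ of $\lfloor N/T\rfloor$ weights each.
>
> **For** $t=0,\dots,T-1$:
>
> 1. *Local training.* Client $i$ computes $r^i=X^iW/\sqrt N-y^i$ and the scores $\langle x^i_j,r^i\rangle$ for $j\in B_t$, where $x^i_j$ is column $j$ of $X^i$.
> 2. *Uploading.* It sends $-1$ for the $\lfloor p_t|B_t|\rfloor$ weights with the largest scores, and $+1$ for the rest of $B_t$.
> 3. *Aggregating.* The server sets $W_j=-1$ if all clients sent $-1$ for weight $j$.
> 4. *Downloading.* The server broadcasts the updated block.

The scores are proportional to the local gradient at the current binary model. Each client uploads at most $N$ bits in total.

When $u\ne0$, all our binary upper bounds begin with the following *preprocessing*. Each input $x$ with label $y$ is replaced by $x'=x+(y'-y)u$, where $y'$ is a fresh standard Gaussian. Under Assumption 2, $x'$ is standard Gaussian and independent of $y$. The columns are then multiplied by shared random signs, which are undone in the output. This makes the output $W$ uniform on the cube, so $\langle u,W\rangle/\sqrt N\to0$ in probability. The residuals for $x$ and $x'$ differ by $(y-y')\langle u,W\rangle/\sqrt N$, so the loss changes by $o(1)$. It therefore suffices to prove the upper bounds for $u=0$.

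### B. Choice of the Voting Fractions

Fix $\epsilon\in(0,1/4]$ and a constant $a_0\ge3$, by default $a_0=3$. Put $a_t=a_0(1-\epsilon^2)^t$, and let $T$ be the first index with
$$a_T\le\frac{\sqrt{F_\circ}}{1-3\epsilon}.$$
For small $\alpha$ this gives $T=O(L/\epsilon^2)$. For a standard Gaussian $g$ and $\zeta\ge0$, define
$$Q(\zeta)=\mathbb P(g>\zeta),\quad \mu(\zeta)=\mathbb E[g\mid g>\zeta],\quad \varphi(\zeta)=\frac{Q(\zeta)^M}{T},\quad \Gamma(\zeta)=\mu(\zeta)\sqrt{\frac M\alpha}.$$
We take $p_t=Q(\zeta_t)$, where $\zeta_t\ge0$ solves
$$2\varphi(\zeta_t)\Gamma(\zeta_t)=\epsilon a_t. \tag{1}$$
For small $\alpha$ a solution exists, because the left side exceeds $a_0$ at $\zeta=0$ and vanishes as $\zeta\to\infty$.

A heuristic explains the value $F_\circ$. Flipping weight $j$ changes $nF$ by about $4\alpha-4\langle x_j,r\rangle/\sqrt N$, where $r$ is the residual. Only about $n$ of the $N$ columns have $\langle x_j,r\rangle$ as large as $\sqrt{2L}\,\|r\|$. Flipping these stops helping when $F=F_\circ$. The next section proves that no other use of subquadratic communication does better.

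## IV. Theoretical Analysis

### A. The Loss Floor

For the lower bounds we fix the random string and merge the clients into two parties, holding fractions $\theta_1,\theta_2\in[1/3,2/3]$ of the samples. If some client holds at least $1/3$, it forms one party. Otherwise we add clients to a party until its share reaches $1/3$.

Let $A=[X,z]$, and let $A_1,A_2$ be its two blocks of rows. We may give $A_i$ to party $i$. Identify each $W$ with the *vertex*
$$s=\sqrt{\frac{L}{4\alpha}}\Big(\frac W{\sqrt N}-u,\,-\sigma\Big)\in\mathbb R^{N+1}.$$
Then
$$\ell(s):=\frac{\|As\|^2}{n}=\frac{F(W)}{8F_\circ},\qquad \|s\|^2\ge\frac L4. \tag{2}$$
The floor corresponds to $\ell=1/8$. Vertices at Hamming distance $h$ have squared distance $w=hL/n$. Hence the number of vertices within squared distance $w\le1$ of a given one is at most
$$(eN/h)^h\le e^{2wn}\qquad\text{whenever } L\ge1 \text{ and }\ln(eL/w)\le L. \tag{3}$$

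The first lemma splits each party's data into a public part of low rank and a private part that is still nearly Gaussian. For a subspace $V\subseteq\mathbb R^{N+1}$, the public part $R_V(A_i)$ is one of
$$A_iP_V\quad\text{(one-sided)},\qquad P_{A_iV}A_i\quad\text{(two-sided)}.$$
In both cases it agrees with $A_i$ on $V$, and $R_V$ is a function of $R_{V'}$ when $V\subseteq V'$.

Let $\gamma_V(\cdot\mid R)$ be the law of a standard Gaussian matrix $A_i$ given $R_V(A_i)=R$. Under this law, $A_i-R$ is distributed as $GP_V^\perp$ in the one-sided case and as $P_{RV}^\perp GP_V^\perp$ in the two-sided case, with $G$ standard Gaussian.

A *test* for $V$ is an event $\mathcal T$ for $A_i$, together with at most two vertices. It must be determined by $R_{V'}(A_i)$, where $V'$ is spanned by $V$ and these vertices.

**Lemma 1.** Choose one kind of public part. For each party and each subspace spanned by vertices, choose finitely many tests. Let $\Lambda\ge4$ and $k\ge1$, and consider a protocol with exactly $C\le\Lambda k/8$ bits. There are $\sigma$-fields $\mathcal F_t$ and subspaces $V_{1,t},V_{2,t}$, for $0\le t\le C$, with the following properties.

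1. $\mathcal F_t$ determines the first $t$ bits, the subspaces $V_{i,t}$, and $R_{i,t}=R_{V_{i,t}}(A_i)$. The subspaces start at $\{0\}$ and are nondecreasing in $t$. At time $t$, only the subspace of the sender of bit $t$ can change.
2. Given $\mathcal F_t$, the matrices $A_1,A_2$ are independent, and each test for $V_{i,t}$ satisfies
$$\mathbb P(A_i\in\mathcal T\mid\mathcal F_t)\le e^{\Lambda}\,\gamma_{V_{i,t}}(\mathcal T\mid R_{i,t}).$$
3. $\mathbb P(\dim V_{1,C}+\dim V_{2,C}>k)\le e^{-\Lambda k/16}$.

*Proof.* See Appendix A.

**Lemma 2.** Let $\dim V\le k$, with $k$ a positive integer. The vertices within distance $r$ of $V$ can be covered by $2^{2k+1}$ balls of radius $4r$ centered at vertices.

*Proof.* See Appendix B.

Call a matrix $R\in\mathbb R^{n\times(N+1)}$ *regular* if, for every nonempty $J\subseteq\{1,\dots,N\}$, the columns in $J$ have operator norm
$$\|R_J\|\le3\sqrt n+3\sqrt{|J|}+\sqrt{2|J|\ln(eN/|J|)}. \tag{4}$$
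We have $\mathbb P(\|A_J\|>\sqrt n+\sqrt{|J|}+x)\le e^{-x^2/2}$. A union bound shows that $A$ is regular with probability at least $1-e^{-2n}$. In that case $PA$ is regular for every orthogonal projection $P$.

The next lemma assigns to every vertex near $V$ a reference vertex from a short list. Its last item says that moves with a large public effect are correspondingly rare.

**Lemma 3.** Let $\epsilon>0$ be sufficiently small, and let $n$ and $L$ be sufficiently large in terms of $\epsilon$. Put $\tau=\epsilon^4$ and $k=\lceil\tau^4n\rceil$. Let $\dim V\le k$, and let $R$ be regular with rank at most $k$. Let $\mathcal U$ be the set of vertices within distance $1$ of $V$. There is a map $s\mapsto s^0$ from $\mathcal U$ to the vertices such that, with $f=s-s^0$ and $w=\|f\|^2$:

1. the map takes at most $e^{\tau n/2}$ values;
2. the projection of $f$ onto $V+\mathbb Rs^0$ has norm at most $3\tau$;
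3. the following inequality holds:
$$\sum_{s\in\mathcal U:\ \epsilon<w\le1/2}\exp\Big(\frac{\|Rf\|^2}{2w}-nw\Big)\le e^{\epsilon^3n}.$$

*Proof.* See Appendix C.

**Theorem 1.** For every $\eta>0$ there is $c>0$ such that the following holds under Assumption 1. If $n\ge1/c$ and $\alpha\le c$, then the output $\widehat W$ of any protocol of cost at most $cn^2$ satisfies
$$\mathbb P\Big(F(\widehat W)\le(1-\eta)\frac{\alpha}{2\ln(1/\alpha)}\Big)\le e^{-cn}.$$

*Proof.* See Appendix D.

The proof takes the best vertex that ever appears on a list. It then goes back to the moment before that vertex first came close to a list. If its loss were below the floor, its reference vertex at that moment would be strictly better. Only this one comparison is made, so no error accumulates over the rounds.

Every implementation in [1] uploads $O(N)$ bits per client per round. At fixed amplitude, each of them therefore needs $\Omega_\eta(\alpha n/M)$ rounds to reach $(1-\eta)F_\circ$, whatever its local optimizer. The theorem also restricts centralized training.

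**Corollary 1.** Let items 1 and 2 of Assumption 1 hold, with $\eta,c,n,\alpha$ as in Theorem 1. Suppose an algorithm makes $P$ passes over the samples in a fixed order, keeps $S$ bits between samples, and computes its output from its final state. If $2PS\le cn^2$, the conclusion of Theorem 1 holds.

*Proof.* Two clients holding the two halves of the stream simulate the algorithm by uploading its state twice per pass. ∎

Taking $y=0$ gives a statement about the symmetric binary perceptron, which asks for $\|XW\|_\infty\le\kappa\sqrt N$. For small $\kappa$ and $\alpha=(4+\eta)\kappa^2\ln(1/\kappa)$, two parties holding half of the rows each need $\Omega_\eta(n^2)$ bits to find a solution. This load has the same order as the barrier for stable algorithms in [17].

### B. Attaining the Floor

**Lemma 4.** Fix $M\ge2$, $\epsilon$ and $a_0$, and let $n/N$ tend to a sufficiently small $\alpha$. Let $X$ be standard Gaussian and split equally among the clients. Let $y$ be independent of $X$, with $\|y^i\|^2/m\le a_0^2-2$ w.h.p. for all $i$. Then Algorithm 1 reaches $F\le F_\circ/(1-3\epsilon)^2$ w.h.p.

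*Proof.* See Appendix E.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $0<\eta\le1$, and let $\alpha$ be sufficiently small in terms of $M$ and $\eta$. With the preprocessing of Section III-A, Algorithm 1 reaches $F\le(1+\eta)F_\circ$ w.h.p. It uses $O(L/\eta^2)$ rounds and at most $N$ uploaded bits per client.

*Proof.* Apply Lemma 4 with $\epsilon=\eta/20$. ∎

### C. The Cost of Going Below the Floor

**Lemma 5.** There is an absolute constant $c_0>0$ with the following property. Let $G$ be an $n\times d$ standard Gaussian matrix, with $n\to\infty$ and $d/n\to\lambda\in[2,\infty)$. Let $r$ be independent of $G$, with $\|r\|\le c_0d$ w.h.p. Then w.h.p. some $W\in\{-1,1\}^d$ satisfies $\|GW-r\|^2\le3nd\,2^{-\lambda}$.

*Proof.* See Appendix F.

**Theorem 3.** Let Assumption 1 hold. There are absolute constants $c,b_0,K>0$ such that:

1. If $\alpha\le1/3$ and $b\ge b_0$, any protocol of cost at most $cb^2n^2$ reaches $F\le2^{-b}F_\circ$ with probability at most $e^{-cbn}$.

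If Assumption 2 also holds and $\alpha$ is sufficiently small in terms of $M$, then:

2. For fixed $b\in[\log_2L,\,1/(8\alpha)]$, some protocol of cost at most $Kb^2n^2$ reaches $F\le2^{-b}F_\circ$ w.h.p.
3. W.h.p. $\min_WF(W)\le4\cdot2^{-1/\alpha}$. Finding a minimizer with probability bounded away from zero costs at least $cN^2/5$ bits.

*Proof.* See Appendix G. The protocol in item 2 uses exhaustive search at the server.

The same data are cheap to fit with real weights.

**Proposition 1.** Let Assumptions 1 and 2 hold, with $\alpha<1/4$ and $b\ge1$. A protocol of cost $O(bnM\log M)$ outputs $v\in\mathbb R^N$ with $\|Xv-y\|^2/n\le2^{-b}$ w.h.p.

*Proof.* Keep only $4n$ columns of $X$. W.h.p. its singular values then lie in $[0.9\sqrt n,\,3.1\sqrt n]$, and $\|y\|\le2\sqrt n$. Start at $v=0$, and suppose that $r=Xv-y$ satisfies $\|r\|\le\rho$ for a known $\rho$.

Each local gradient $(X^i)^\top r^i$ has norm at most $3.1\sqrt n\rho$. Using a net, it can be sent to accuracy $\sqrt n\rho/(10M)$ with $O(n\log M)$ bits. A gradient step of size $1/(10n)$ then gives $\|r\|\le(0.919+0.031)\rho=0.95\rho$. Repeat this $O(b)$ times. ∎

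With the upload budget of Algorithm 1, a real-valued model thus reaches loss $2^{-\Omega_M(1/\alpha)}$. In this problem, compressing the messages is exponentially more accurate than binarizing the model.

### D. Effect of a Trainable Amplitude

Now let the protocol output both $W$ and $\vartheta\in\mathbb R$, with loss $\|\vartheta XW-y\|^2/n$.

**Theorem 4.** Let Assumptions 1 and 2 hold with $u=0$. Let $\eta>0$, and let $\alpha$ be sufficiently small in terms of $M$ and $\eta$. Every protocol of cost $o(n^2)$ has loss at least $(1-\eta)\pi\alpha^2/(4L)$ w.h.p. Some protocol of cost $O_{M,\eta}(N)$ has loss at most $(1+\eta)\pi\alpha^2/(4L)$ w.h.p.

*Proof.* See Appendix H.

## V. Conclusions and Future Directions

For an overparameterized binary linear neuron on Gaussian data, the gap in training loss between federated and centralized learning cannot be removed with subquadratic communication. For equal clients we found the best attainable loss to leading order and showed that one vote per weight attains it. We also found the order of the cost of further accuracy.

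The results are asymptotic, and we did not optimize how small $\alpha$ must be. They do not cover test error, non-Gaussian inputs or deep networks. It is also open how the constant changes when one client holds more than two thirds of the data.

## Appendix

### A. Proof of Lemma 1

We add announcements to the protocol. At each stage the history takes finitely many values. Each value corresponds to an event $\{A_1\in\Omega_1\}\cap\{A_2\in\Omega_2\}$ and determines subspaces $V_1,V_2$. Let $\mathcal F$ be generated by the history and the matrices $R_i=R_{V_i}(A_i)$. Given $\mathcal F$, the $A_i$ are independent, with laws
$$\frac{\gamma_{V_i}(\,\cdot\cap\Omega_i\mid R_i)}{\rho_i},\qquad \rho_i=\gamma_{V_i}(\Omega_i\mid R_i)\in(0,1].$$

After sending a bit, party $i$ repeats the following step. It announces the first test that violates item 2, or announces that there is none and stops. This announcement depends only on the history and $R_i$, so it changes neither $\rho_i$ nor the conditional law. If a test $\mathcal T$ was named, the party announces whether $A_i\in\mathcal T$. We call a positive answer a *hit*. After a hit, the vertices of the test are added to $V_i$.

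A test that was answered negatively has conditional probability zero afterwards. A violating test is not determined by $R_i$, so every hit increases $\dim V_i$. The procedure therefore has bounded length. Let $\mathcal F_t$ be the $\sigma$-field when it stops after bit $t$. Items 1 and 2 hold by construction.

For item 3, let $H$ be the number of hits so far, let $t$ be the number of protocol bits so far, and put $\beta=e^{\Lambda/2}/2$. We claim that
$$\Psi=(\rho_1\rho_2)^{-1/2}\,\beta^H\,2^{-t/2}$$
is a supermartingale. We drop the index $i$ of the speaking party.

A protocol bit with conditional probabilities $p$ and $1-p$ multiplies the mean of $\rho^{-1/2}$ by $\sqrt p+\sqrt{1-p}\le\sqrt2$.

Next consider a test with conditional probability $p>e^\Lambda\gamma_V(\mathcal T\mid R)$. A negative answer gives $\rho'=(1-p)\rho$. A hit gives $\rho'=\gamma_{V'}(\Omega\cap\mathcal T\mid R')$. As a function of the data, this last quantity vanishes outside $\mathcal T$, because $R'$ determines $\mathcal T$. By the tower property,
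$$\mathbb E\Big[\frac1{\rho'}\,\Big|\,\mathcal F,\text{hit}\Big]=\frac{\gamma_V(\rho'>0\mid R)}{p\rho}\le\frac{\gamma_V(\mathcal T\mid R)}{p\rho}\le\frac{e^{-\Lambda}}\rho .$$
By Jensen's inequality, the test multiplies the mean of $\Psi$ by at most
$$p\beta e^{-\Lambda/2}+\sqrt{1-p}\le1 .$$

This proves the claim, and hence $\mathbb E\beta^H\le2^{C/2}$ at the end. The total dimension is at most $2H$, and $\beta\ge e^{\Lambda/4}$. Markov's inequality gives
$$\mathbb P(H>k/2)\le2^{C/2}e^{-\Lambda k/8}\le e^{-\Lambda k/16}.\qquad∎$$

### B. Proof of Lemma 2

We use [25, Theorem 1.1]. For any matrix $Z$ and $j\ge k$, some $j$ columns of $Z$ have the following property. Projecting $Z$ onto their span leaves a squared Frobenius error at most $\frac{j+1}{j+1-k}$ times that of the best rank-$k$ approximation.

Among the vertices within distance $r$ of $V$, take a maximal set $\mathcal P$ with pairwise distances greater than $4r$. It suffices to bound $|\mathcal P|$. Let $Z$ have the elements of $\mathcal P$ as rows. Its best rank-$k$ approximation has squared error at most $r^2|\mathcal P|$. So there are a set $J$ of at most $2k$ columns and a matrix $D$ with
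$$\|Z-Z_JD\|_F^2\le2r^2|\mathcal P|.$$
At least half of the rows $s$ therefore satisfy $\|s-s_JD\|\le2r$. Two such rows with the same $s_J$ would be within distance $4r$ of each other. Since $s_J$ takes at most $2^{2k}$ values, $|\mathcal P|\le2^{2k+1}$. ∎

### C. Proof of Lemma 3

Here and in Appendix D, $O(\cdot)$ hides absolute constants.

Put $j_0=\lceil n/\sqrt L\rceil$. For $x\in\mathbb R^{N+1}$, let $J(x)$ consist of the $j_0$ indices in $\{1,\dots,N\}$ with the largest $|x_j|$. Let $\mathcal E$ be a $\tau$-net of the unit sphere of the column space of $R$, of size at most $(3/\tau)^k$. If $R=0$, take $\mathcal E=\{0\}$. For each vertex $s'$, let $\mathcal N(s')$ be a $1/2$-net of the unit sphere of $V+\mathbb Rs'$, of size at most $5^{k+1}$. Define
$$\mathcal J(s')=\{J(R^\top a):a\in\mathcal E\}\cup\{J(x):x\in\mathcal N(s')\}.$$

Given $s\in\mathcal U$, start from a center $s'$ of the cover in Lemma 2, with $\|s-s'\|\le4$. While some $J\in\mathcal J(s')$ has $\|(s-s')_J\|>\tau$, replace the coordinates of $s'$ in $J$ by those of $s$. Each step lowers $\|s-s'\|^2$ by more than $\tau^2$, so there are at most $16/\tau^2$ steps. Let $s^0$ be the final vertex.

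*Item 1.* Each step has at most $|\mathcal J(s')|\,2^{j_0}$ outcomes. The logarithm of the number of possible $s^0$ is therefore
$$O\big(\tau^{-2}(k\ln(1/\tau)+j_0)\big)\le\tau n/2 .$$

*Item 2.* Let $x\in\mathcal N(s^0)$. Outside $J(x)$, its first $N$ entries are at most $j_0^{-1/2}$ in absolute value. Also $\|f\|_1=w\sqrt{n/L}$ with $w\le16$. Hence
$$|\langle x,f\rangle|\le\tau+16L^{-1/4}\le3\tau/2 .$$
Passing from the net to the sphere costs a factor of $2$.

*Item 3.* Suppose $\epsilon<w\le1/2$. The support $I$ of $f$ has size $h=wn/L$, so (4) gives $\|R_I\|\le8\sqrt n$. Choose $a\in\mathcal E$ with $(1-\tau)\|Rf\|\le\langle a,Rf\rangle$. Let $\xi$ be $R^\top a$ with its entries in $J(R^\top a)$ set to zero. The part of $f$ on that set has norm at most $\tau$, so
$$\|Rf\|\le\sqrt w\,\|\xi_I\|+16\tau\sqrt n .$$
Since $\|\xi_I\|\le8\sqrt n$, we obtain
$$\frac{\|Rf\|^2}{2w}\le\frac12\sum_{j\in I}\xi_j^2+O(\epsilon^{7/2}n). \tag{5}$$

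By (4), the $j$th largest absolute value among the first $N$ entries of $R^\top a$ is at most
$$3\sqrt{n/j}+3+\sqrt{2\ln(eN/j)} .$$
For $j>j_0$, half the square of this bound is at most $\ln(eN/j)+O(L^{3/4})$. Also $\sum_{j_0<j\le N}1/j\le2L$. It follows that
$$\sum_{j\le N}e^{\xi_j^2/2}\le Ne^{O(L^{3/4})}.$$
For fixed $a$ and $h$, using $h!\ge(h/e)^h$, we get
$$\sum_{|I|=h}\ \prod_{j\in I}e^{\xi_j^2/2}\le\Big(\frac{eN}{h}\,e^{O(L^{3/4})}\Big)^h=\exp\big(nw+O(nL^{-1/4})\big). \tag{6}$$

The pair $(s^0,I)$ determines $s$. Combine (5) and (6), and sum over the $e^{O(\tau n)}$ choices of $s^0$, $a$ and $h$. The total is $e^{O(\epsilon^{7/2}n)}\le e^{\epsilon^3n}$. ∎

### D. Proof of Theorem 1

Let $\epsilon$ be small, take $\tau$ and $k$ from Lemma 3, and put $\Lambda=\tau n$. Choose $c\le\tau^5/8$ so small that $n$ and $L$ are large in terms of $\epsilon$. Pad the protocol to $C=\lfloor\Lambda k/8\rfloor$ bits. We use two-sided public parts.

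**Step 1: the tests.** For party $i$ with subspace $V_i$, put
$$G_i=A_i-R_i,\qquad m_i=\theta_in-\dim(A_iV_i),\qquad v_i(s)=\|P_{V_i}^\perp s\|^2 .$$
Under $\gamma_{V_i}$, the map $G_i$ is a standard Gaussian map from $V_i^\perp$ to a space of dimension $m_i$.

For a vertex with $v_i(s)>0$, define
$$Y_i(s)=\frac12\exp\Big(\frac12\Big(\frac{\|G_is\|}{\sqrt{v_i(s)}}-\sqrt{m_i}\Big)^2\Big).$$
For a pair of vertices $(s,s^0)$, write $P_{V_i}^\perp s=g_i+g_i'$, where $g_i$ is the projection onto the span of $P_{V_i}^\perp s^0$. Put $w_i=\|g_i'\|^2$ and
$$Y_i(s,s^0)=(1+4w_i)^{m_i/2}\exp\Big(-2\|G_is\|^2+\frac{2\|G_ig_i\|^2}{1+4w_i}\Big).$$

Both statistics satisfy $\gamma_{V_i}(Y\ge x\mid R_i)\le1/x$. For the first, this is the Chernoff bound for a chi variable. The second has mean $1$, as one sees by integrating over $G_ig_i'$, which is independent of $G_ig_i$.

Apply Lemma 1 with the tests $\{Y\ge e^j\}$ for $j=1,\dots,n$ and for all these statistics. Let $\widetilde Y$ be $Y$ clipped to $[1,e^n]$. At every time $t$,
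$$\mathbb E[\widetilde Y\mid\mathcal F_t]\le e+\sum_{j=1}^ne^{j+1}e^{\tau n-j}\le e^{2\tau n}. \tag{7}$$

**Step 2: the lists.** At a given time, let $R$ be $R_1$ stacked on $R_2$. Put $\ell_0(s)=\|Rs\|^2/n$ and $\ell_i(s)=\|G_is\|^2/n$ for $i=1,2$. Since $R_i$ and $G_i$ have orthogonal ranges,
$$\ell=\ell_0+\ell_1+\ell_2 .$$

Call time $t$ *good* if $\dim V_1+\dim V_2\le k$ and $R$ is regular. This event belongs to $\mathcal F_t$. All times are good except with probability $e^{-\Lambda k/16}+e^{-2n}$.

At a good time, apply Lemma 3 to $V_1+V_2$ and $R$. There are finitely many possible maps, and taking the first valid one makes the choice measurable. Let $\mathcal U_t$ be its domain and $\mathcal L_t$ its image. Add the output of the protocol to $\mathcal L_C$. Then $\mathcal L_t$ is $\mathcal F_t$-measurable and $|\mathcal L_t|\le e^{\tau n}$. By (2), $\mathcal L_0$ is empty.

**Step 3: three estimates at a good time.** Consider an $\mathcal F_t$-measurable set of at most $e^{an}$ vertices, with $\tau\le a<1/4$. By (7) and Markov's inequality, all of them have $Y_i(s)\le e^{4an}$ for both $i$, except with probability $2e^{-\tau n}$. This gives $\ell_i(s)=(\theta_i+O(\sqrt a))\,v_i(s)$, which also holds when $v_i(s)=0$. Taking $a=\tau$, and then $a=3\epsilon$ with the help of (3), we obtain
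$$\ell_i(s)=(\theta_i+O(\epsilon^2))\,v_i(s)\qquad\text{for } s\in\mathcal L_t, \tag{8}$$
$$\ell_i(s)=(\theta_i+O(\sqrt\epsilon))\,v_i(s)\qquad\text{if } \operatorname{dist}(s,\mathcal L_t)^2\le\epsilon. \tag{9}$$

Next use item 3 of Lemma 3, inequality (7), and the conditional independence of $A_1$ and $A_2$. Except with probability $e^{-\tau n}$, every $s\in\mathcal U_t$ with $\epsilon<w\le1/2$ satisfies
$$\exp\Big(\frac{\|Rf\|^2}{2w}-nw\Big)\,\widetilde Y_1(s,s^0)\,\widetilde Y_2(s,s^0)\le e^{2\epsilon^3n}. \tag{10}$$

Since $C\le n^2$, all times are good and satisfy (8)–(10) with probability at least $1-e^{-cn}$. The rest of the proof takes place on this event.

**Step 4: comparing $s$ with $s^0$.** Let $s$ be as in (10). The first factor there is at least $e^{-n/2}$, so neither statistic is clipped from above. Thus $\widetilde Y_i=\max(1,Y_i)$. For any $\mathcal I\subseteq\{1,2\}$, it follows that
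$$\frac{\|Rf\|^2}{4wn}+\sum_{i\in\mathcal I}\frac{\ln Y_i(s,s^0)}{2n}\le\frac w2+\epsilon^3. \tag{11}$$

Put $q=1/(1+4w)$. We have
$$\|Rs-Rf\|^2\le(1+4w)\|Rs\|^2+\Big(1+\frac1{4w}\Big)\|Rf\|^2,$$
and therefore
$$\frac{\|Rf\|^2}{4wn}\ge q\,\ell_0(s^0)-\ell_0(s). \tag{12}$$

The vector $g_i'$ is the component of $f$ orthogonal to $V_i+\mathbb Rs^0$. The vector $g_i-P_{V_i}^\perp s^0$ is the projection of $f$ onto the span of $P_{V_i}^\perp s^0$. Item 2 of Lemma 3 gives
$$w-9\tau^2\le w_i\le w,\qquad\|g_i-P_{V_i}^\perp s^0\|\le3\tau. \tag{13}$$
By (8), $G_i$ stretches that span by a factor of at most $\sqrt n$. Hence $\|G_ig_i\|/\sqrt n\ge\sqrt{\ell_i(s^0)}-3\tau$, and so
$$\|G_ig_i\|^2/n\ge(1-3\tau)\,\ell_i(s^0)-3\tau .$$

Substitute this bound, (12) and (13) into (11), and use $m_i/n=\theta_i-O(\tau)$. With $\ell_{\mathcal I}=\ell_0+\sum_{i\in\mathcal I}\ell_i$ and $\theta_{\mathcal I}=\sum_{i\in\mathcal I}\theta_i$, the result is
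$$\ell_{\mathcal I}(s)\ge(1-3\tau)\,q\,\ell_{\mathcal I}(s^0)+\frac{\theta_{\mathcal I}}4\ln(1+4w)-\frac w2-O(\epsilon^3). \tag{14}$$

**Step 5: descent.** Let $s$ minimize $\ell$ over $\bigcup_t\mathcal L_t$. This union contains the output. It therefore suffices to prove $\ell(s)\ge1/8-O(\epsilon^{1/3})$, and we may assume $\ell(s)\le1/8$.

Let $t\ge1$ be the first time with $\operatorname{dist}(s,\mathcal L_t)^2\le\epsilon$. Label the parties so that party 1 sends bit $t$. Then $v_2$ and $\ell_2$ are the same at times $t-1$ and $t$, so (9) holds for $s$ and $i=2$ at both times. As $\theta_2\ge1/3$ and $\ell_2(s)\le1/8$, this gives $v_2(s)\le0.4$. In particular $s\in\mathcal U_{t-1}$.

From now on all quantities refer to time $t-1$. Since $s^0\in\mathcal L_{t-1}$, we have $\ell(s^0)\ge\ell(s)$ and $w>\epsilon$. By (13),
$$w\le v_2(s)+9\tau^2\le1/2 .$$
So (14) applies. Put $\omega=4w\le2$. Then $1-q=\omega/(1+\omega)$ and $\ln(1+\omega)\ge2\omega/(2+\omega)$.

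*Case $w\le\epsilon^{1/6}$.* Taking $\mathcal I=\{1,2\}$ in (14) gives
$$(1-q)\,\ell(s)\ge\frac14\ln(1+\omega)-\frac\omega8-O(\epsilon^3).$$
Hence
$$\ell(s)\ge\frac18-\frac{\omega^2}{8(2+\omega)}-O(\epsilon^2)\ge\frac18-O(\epsilon^{1/3}).$$

*Case $w>\epsilon^{1/6}$.* We have $v_2(s)=\|g_2\|^2+w_2\le0.4$. So (13) gives $v_2(s)\ge v_2(s^0)+w-O(\tau)$. By (8) and (9),
$$\ell_2(s)\ge\ell_2(s^0)+\theta_2w-O(\sqrt\epsilon).$$
Add this to (14) with $\mathcal I=\{1\}$. Using $\theta_2\ge1/3$ and $\ln(1+\omega)\le\omega$, we obtain
$$(1-q)\,\ell(s)\ge\frac{\theta_1}4\ln(1+\omega)+\frac{\theta_2\omega}4-\frac\omega8-O(\sqrt\epsilon)\ge\frac16\ln(1+\omega)-\frac\omega{24}-O(\sqrt\epsilon).$$
Hence
$$\ell(s)\ge\frac18+\frac{\omega(2-\omega)}{24(2+\omega)}-O(\epsilon^{1/3})\ge\frac18-O(\epsilon^{1/3}).$$

By (2), taking $\epsilon$ small in terms of $\eta$ completes the proof. ∎

### E. Proof of Lemma 4

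We show by induction that $\|r^i\|/\sqrt m\le a_t$ w.h.p. for all $i$ at the start of round $t$. This holds for $t=0$ by the hypothesis on $y$, and the case $t=T$ is the lemma. In round $t$, abbreviate $a=a_t$ and evaluate $\varphi,\mu,\Gamma$ at $\zeta_t$.

The current residuals depend on block $B_t$ only through the means $\bar x^i$ of its columns. They are therefore independent of the centered columns. For the analysis, draw independent $\bar z^i\sim\mathcal N(0,I_m/|B_t|)$ and put
$$g_j^i=x_j^i-\bar x^i+\bar z^i .$$
These vectors are independent standard Gaussians, and they are independent of the residuals. Ranking the scores of client $i$ is the same as ranking the standard Gaussians $\xi_j^i=\langle g_j^i,r^i\rangle/\|r^i\|$.

Let $I$ be the set of flipped weights. By the law of large numbers,
$$\frac{|I|}N\to\varphi,\qquad\frac1N\sum_{j\in I}\xi_j^i\to\varphi\mu .$$
Given all the $\xi_j^i$, the part of $\sum_{j\in I}g_j^i$ orthogonal to $r^i$ is Gaussian with variance $|I|$ per coordinate. The new residual is
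$$r^i-\frac2{\sqrt N}\sum_{j\in I}g_j^i-\frac{2|I|}{\sqrt N}(\bar x^i-\bar z^i).$$
Put $\rho=\|r^i\|/\sqrt m$. The new value $\rho'$ satisfies, in probability,
$$\rho'\le\sqrt{(\rho-2\varphi\Gamma)^2+4\varphi}+2\varphi\sqrt{2T}+o(1).$$
By (1) and $0\le\rho\le a$, this gives
$$\frac{\rho'}a\le\sqrt{(1-\epsilon)^2+\frac{2\epsilon}{a\Gamma}}+\frac{\epsilon\sqrt{2T}}\Gamma+o(1). \tag{15}$$

We claim that $a\Gamma\ge1/(1-2\epsilon)$. Since $\mu\ge\sqrt{2/\pi}$ and $M\ge2$, we always have $\Gamma\ge\alpha^{-1/2}$. This proves the claim when $a\ge2\sqrt\alpha$.

Otherwise (1) gives $\varphi\le\alpha$, so $Q(\zeta_t)\le(\alpha T)^{1/M}$. As $\alpha\to0$, it follows that $\mu\ge\zeta_t\ge(1-o(1))\sqrt{2L/M}$. Thus $\Gamma\ge(1-o(1))/\sqrt{F_\circ}$. The claim now follows from $a>\sqrt{F_\circ}/(1-3\epsilon)$.

The first term of (15) is therefore at most $\sqrt{1-3\epsilon^2}$. The second is at most $\epsilon\sqrt{2T\alpha}\le\epsilon^2/4$ for small $\alpha$. Hence $\rho'\le(1-\epsilon^2)a$ w.h.p. The number of rounds does not grow with $n$, so the induction is complete. ∎

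### F. Proof of Lemma 5

We use the capacity theorem of [14], [15], as stated in [16, Proposition 1.3]. Fix $\kappa>0$ and let $p=\mathbb P(|g|\le\kappa)$. Suppose a standard Gaussian matrix $G'$ has $d$ columns, and its ratio of rows to columns tends to a limit below $1/\log_2(1/p)$. Then w.h.p. some sign vector satisfies $\|G'W\|_\infty\le\kappa\sqrt d$.

Choose $\kappa$ so that $p=2^{-\lambda/2}$. Then $\kappa\le1.5p$. By rotation invariance we may assume that $r=(\|r\|,0,\dots,0)$. Let $\xi$ be the first row of $G$. Let $\mathcal S$ be the set of sign vectors whose inner product with every other row is at most $\kappa\sqrt d$ in absolute value. It is independent of $\xi$.

Append $\lceil n/2\rceil$ fresh rows to the rows defining $\mathcal S$. The ratio tends to $1.5/\lambda<2/\lambda$, so some element of $\mathcal S$ survives w.h.p. The conditional mean number of survivors is at most $|\mathcal S|p^{n/2}$. Therefore $|\mathcal S|\ge p^{-n/2}/2\ge2^{d/5}$ w.h.p.

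Such a set contains $2^{\Omega(d)}$ points at pairwise Hamming distance $\Omega(d)$. Sudakov's inequality gives
$$\mathbb E_\xi\max_{W\in\mathcal S}\langle\xi,W\rangle\ge c_0d .$$
Add the elements of $\mathcal S$ one at a time. The expected maximum starts at $0$ and grows by at most $\sqrt d$ per element. So for some subset it is within $\sqrt d$ of $\|r\|$. The maximum over that subset has variance at most $d$. Its maximizer therefore satisfies
$$\|GW-r\|^2\le nd\kappa^2+O_{\mathbb P}(d),$$
which is at most $3nd\,2^{-\lambda}$ w.h.p. ∎

### G. Proof of Theorem 3

*Item 1.* Put $\delta=2^{-b/2}$, $\Lambda=bn/50$ and $k=\lceil\Lambda/8\rceil$. Pad the protocol to $C=\lfloor\Lambda k/8\rfloor$ bits. Apply Lemma 1 with one-sided public parts and the tests
$$\|A_is\|^2\le n\delta^2/8,\qquad\text{for all vertices with }\|P_{V_i}^\perp s\|^2>\delta .$$
A centered Gaussian gives a ball the most mass when the ball is centered at the origin. So for $b\ge b_0$, each test has $\gamma$-probability at most
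$$\mathbb P(\chi^2_{\theta_in}\le\delta\theta_in)\le(e\delta)^{n/6}\le e^{-2\Lambda}.$$
Its probability given $\mathcal F_t$ is then at most $e^{-\Lambda}$.

Let $\mathcal L_t$ consist of the vertices within squared distance $\delta$ of $V_{1,t}+V_{2,t}$, together with the output when $t=C$. By (2), $\mathcal L_0$ is empty. When the total dimension is at most $k$, Lemma 2 and (3) with $w=1$ give
$$|\mathcal L_t|\le2^{2k+1}e^{2n}+1\le e^{\Lambda/2}.$$

Suppose the output $s$ has $\ell(s)\le\delta^2/8$, and let $t\ge1$ be the first time with $s\in\mathcal L_t$. At time $t-1$, its squared distance from both subspaces exceeds $\delta$. One of them does not change at time $t$. So at time $t$ a test attached to an element of $\mathcal L_t$ occurs. By a union bound, this has probability at most
$$2Ce^{-\Lambda/2}+e^{-\Lambda k/16}\le e^{-cbn}.$$

*Item 2.* By the preprocessing we may take $u=0$. Reserve $d=\lceil4bn\rceil$ columns, forming a matrix $G$. Run Algorithm 1 with $\epsilon=1/20$ on the other $N'=N-d$ columns $X'$, with labels $\sqrt{N/N'}\,y$. The limiting load is at most $2\alpha$.

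By Lemma 4, the residual $r=\sqrt Ny-X'W'$ has $\|r\|\le n$ w.h.p. It is independent of $G$. Also $n\le c_0d$, because $b\ge\log_2L$ is large. Lemma 5 then gives signs $W''$ with
$$\|GW''-r\|^2\le3nd\,2^{-4b}.$$

The clients upload $G$ and $r$, rounded to multiples of $\Delta=2^{-4b}$. With a prefix code this takes $O(ndb)=O(b^2n^2)$ bits w.h.p., and the protocol aborts if the budget is exceeded. The votes add $MN=o(n^2)$ bits.

The rounding errors of $G$ are independent, centered and bounded by $\Delta$. Their matrix has operator norm $O(\Delta\sqrt d)$ w.h.p. So rounding changes every value $\|GW''-r\|$ by $O(\Delta d)$. The server minimizes the rounded objective and obtains
$$F=O\big(b\alpha2^{-4b}+b^2\alpha2^{-8b}\big)=O\big(bL2^{-4b}\big)F_\circ .$$
This is at most $2^{-b-1}F_\circ$, since $L\le2^b$ and $b$ is large.

*Item 3.* After the preprocessing, apply Lemma 5 with $d=N$ and $r=\sqrt Ny$. This gives the bound on $\min F$. For small $\alpha$ we have $4\cdot2^{-1/\alpha}\le2^{-1/(2\alpha)}F_\circ$. Now apply item 1 with $b=1/(2\alpha)$. ∎

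### H. Proof of Theorem 4

Put $\vartheta_*=\sqrt{\pi n/2}\,/N$, so that $\vartheta_*^2\,n/(2L)=\pi\alpha^2/(4L)$. Let $\epsilon$ be small in terms of $\eta$.

*Lower bound.* We may assume $\vartheta\ge0$. We have
$$\langle y,\vartheta XW\rangle\le\vartheta\|X^\top y\|_1=(1+o(1))\,n\vartheta/\vartheta_* .$$
If $\vartheta\le(1-\epsilon)\vartheta_*$, projecting the residual onto $y$ shows that the loss is at least $\epsilon^2-o(1)$. This suffices for small $\alpha$.

Otherwise $j=\lceil1/\vartheta\rceil$ is at most $N$, and
$$\|\vartheta XW-y\|\ge\vartheta\big(\|XW-jy\|-\|y\|\big).$$
For each fixed $j\le N$, apply Theorem 1 with $u=0$ and $\sigma=j/\sqrt N$ to the same protocol, with the labels rescaled. By a union bound, w.h.p.
$$\|XW-jy\|^2\ge(1-\epsilon)\,n^2/(2L)\qquad\text{for all } j\le N .$$
Since $\|y\|=O(\sqrt n)$, the loss is at least $(1-\epsilon)^3\pi\alpha^2/(4L)-o(1)$.

*Upper bound.* For the first $N_1=\lfloor(1-\epsilon)N\rfloor$ columns, client $i$ uploads $\xi_j^i=\langle x_j^i,y^i\rangle/\|y^i\|$ through a fixed quantizer with finitely many levels. The server sets $W_j$ to the sign of the sum of these messages.

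The $\xi_j^i$ are independent standard Gaussians. By symmetry $\nu=\mathbb E[\xi_j^iW_j]$ does not depend on $i$. For a fine enough quantizer, $\nu\ge(1-\epsilon)\sqrt{2/(\pi M)}$. Set
$$\vartheta=\frac{\sqrt m}{N_1\nu}\le\frac{(1+o(1))\,\vartheta_*}{(1-\epsilon)^2},\qquad r^i=\frac{y^i}{\vartheta}-\sum_{j\le N_1}W_jx_j^i .$$

The component of $r^i$ along $y^i$ is $O_{\mathbb P}(\sqrt N)$. The orthogonal component is Gaussian with variance $N_1$ per coordinate. So $\|r^i\|^2\le Nm$ w.h.p., and $r$ is independent of the remaining $N-N_1$ columns.

Run Algorithm 1 on those columns, with labels $r/\sqrt{N-N_1}$ and $a_0=2/\sqrt\epsilon$. The limiting load is $\alpha/\epsilon$. By Lemma 4, the final loss is at most
$$\frac{\vartheta^2\,n}{2(1-3\epsilon)^2\ln(\epsilon/\alpha)}+o(1)\le(1+\eta)\frac{\pi\alpha^2}{4L}$$
for small $\epsilon$ and $\alpha$. ∎

## References

[1] Y. Yang, Z. Zhang, and Q. Yang, "Communication-efficient federated learning with binary neural networks," arXiv:2110.02226, 2021.

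[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] D. Alistarh *et al.*, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[4] I. Hubara *et al.*, "Binarized neural networks," *NeurIPS*, 2016.

[5] M. Rastegari *et al.*, "XNOR-Net: ImageNet classification using binary convolutional neural networks," *ECCV*, 2016.

[6] K. Yue *et al.*, "Federated learning via plurality vote," arXiv:2110.02998, 2021.

[7] S. Li *et al.*, "FedBAT: Communication-efficient federated learning via learnable binarization," arXiv:2408.03215, 2024.

[8] H. Jeong, J. Xin, and P. Yin, "Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization," arXiv:2505.18113, 2025.

[9] Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," *NeurIPS*, 2013.

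[10] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703, 2026.

[11] S. Vempala, R. Wang, and D. Woodruff, "The communication complexity of optimization," arXiv:1906.05832, 2019.

[12] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[13] B. Aubin, W. Perkins, and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," *J. Phys. A*, 2019.

[14] W. Perkins and C. Xu, "Frozen 1-RSB structure of the symmetric Ising perceptron," *STOC*, 2021.

[15] E. Abbe, S. Li, and A. Sly, "Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron," *FOCS*, 2021.

[16] D. Altschuler, "Critical window of the symmetric perceptron," arXiv:2205.02319, 2022.

[17] D. Gamarnik, E. Kızıldağ, W. Perkins, and C. Xu, "Algorithms and barriers in the symmetric binary perceptron model," *FOCS*, 2022.

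[18] D. Gamarnik, E. Kızıldağ, W. Perkins, and C. Xu, "Geometric barriers for stable and online algorithms for discrepancy minimization," arXiv:2302.06485, 2023.

[19] S. Jo and T. Lee, "Exact universality of online discrepancy," arXiv:2610.00103, 2026.

[20] "The regular algorithmic capacity of the binary perceptron," arXiv:2612.20896, 2026.

[21] N. Vafa and V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," *STOC*, 2025.

[22] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[23] M. Göös, T. Gur, S. Jain, and J. Li, "Quantum communication advantage in TFNP," arXiv:2411.03296, 2024.

[24] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[25] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," *SODA*, 2012.

[26] J. H. Kim and J. Roche, "Covering cubes by random half cubes, with applications to binary neural networks," *J. Comput. Syst. Sci.*, 1998.

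[27] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, 2014.

[28] B. Huang and M. Sellke, "Strong low degree hardness for stable local optima in spin glasses," preprint, 2025.

[29] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
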